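\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\EndProof}{\hfill$\Box$}

\begin{document}
\title{Mixed Polling with Rerouting:\\ a Short Proof of the Workload Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixed polling system, a server walks around a circle and attends users whose position distribution may have both atoms and a continuous part. With rerouting, a user may ask for several services at successive positions. Kavitha and Combes computed the expected stationary workload of such a system, for Poisson arrivals and service times with small second moments. Their proof uses discretization, a pseudo conservation law and two fixed point arguments.

We give a short direct proof. It rests on a potential which, between arrivals, decreases at a rate equal to the work present, whether the server is serving or walking. The proof applies to every stationary system of this kind with load below one and finite second moments. It corrects one index in the published formula, and it identifies the service rule at the atoms for which the formula holds.
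\end{abstract}

\section{Introduction}
In a polling system, one server travels between the places where users wait. The system is called discrete if there are finitely many such places, continuous if the positions of the users have a density, and {\it mixed} if both kinds of arrivals are allowed. It has {\it rerouting} if a user who has just been served may move to a new position and wait there for another service.

The server walks even when there is work to do, so the mean workload exceeds that of the corresponding M/G/1 queue. Kavitha and Combes \cite[Theorem 1]{KC} computed it for stationary mixed systems with Poisson arrivals and a bounded number of reroutings. They approximate the system by discrete ones, to which the pseudo conservation law of Sidi, Levy and Fuhrmann \cite{SLF} applies. Most of their proof justifies the passage to the limit. It needs one fixed point argument for the first moments of the cycle times, another for the second moments, and a study of the waiting lines at the atoms. The second fixed point argument requires small service times.

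\medskip
\noindent{\it Our contribution:}

We prove the formula directly on the circle. The starting point is that the {\it distance} which the server must walk before a given service is fixed once the user has arrived and his route has been drawn. Later arrivals add stops, but no distance. Let $U$ be the total work present and let
\[
\Phi=\frac{U^2}{2}+\sum_{\text{unfinished services}}(\text{work})\times(\text{walking time before that service}).
\]
The first term decreases at rate $U$ when the server serves, and the second does so when it walks. Equating this decrease with the mean increase due to arrivals gives a linear equation for $E[U]$.

The proof uses no discretization, cycle times, waiting times or decomposition theorem. The only queueing result it quotes is that Poisson arrivals see time averages. We keep the stationarity assumption of \cite{KC}. We drop its continuity assumptions, and we replace its smallness condition by finite second moments and a load below one.

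The statement in \cite{KC} needs two amendments, explained in Section~\ref{sec:main}: one index must be corrected, and the service rule at the atoms must be specified. For the other usual rules we give the exact correction.

\subsection*{Related Work}
Continuous polling goes back to Fuhrmann and Cooper \cite{FC}, and Kroese and Schmidt \cite{KS} analyzed uniform arrivals with general service times. The discretization method of \cite{KC} comes from Kavitha and Altman \cite{KA} and from \cite{K}, where one rerouting is allowed.

For discrete systems, the standard approach is that of Boxma and Groenendijk \cite{BG}. One first proves a decomposition theorem for the work, and then computes the mean work present during each walk from the mean visit times. Bertsimas and Ni\~no-Mora \cite{BN} derive work decomposition laws for networks with changeover times from equilibrium relations, which they connect with the potential function method. The second term of $\Phi$ removes the need to study the work during walks separately.

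The closest argument on the circle that we know is due to Engels, Adan, Boxma and Resing \cite[Lemma 3]{EABR}. They treat batch arrivals with a position density, a common service time distribution and no rerouting. They couple the system with a first come first served queue, and then average the travel time to a new user over the position of the server. Our final step generalizes this averaging. Our Lemma~\ref{lem:position} extends their equation (1), which they justify by a limit of discrete systems. Their coupling exchanges users, and so relies on the common service time distribution.

The general tools are classical. Lemma~\ref{lem:rate} is a form of Miyazawa's rate conservation law \cite{M}, and applying that law to $U^2$ is a well known way to obtain the Pollaczek--Khinchine formula. Bounding a stationary mean by truncating a Lyapunov function is also standard (see \cite{GZ}).

Section~\ref{sec:model} describes the model and states Theorem~\ref{thm:main}. Section~\ref{sec:app} states two further applications of the method, whose proofs are in Appendix A. Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}.

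\section{Mixed Polling Systems}
\label{sec:model}
We identify the circle with $[0,L)$; its length $L$ is written $|{\cal C}|$ in \cite{KC}. Whenever it is not serving, the server walks in the positive direction at speed $\alpha$. External users arrive according to a Poisson process of rate $\lambda$.

Each user asks for a random number $K\le N$ of successive services, called stages $0,\dots,K-1$. After stage $j-1$ he is rerouted to stage $j$ with probability $\epsilon_j$, and otherwise he leaves. Thus, with $\epsilon_0=1$,
\[
P(K>j)=\hat\epsilon_j:=\epsilon_0\epsilon_1\cdots\epsilon_j .
\]
Stage $j$ has a position $Q_j$ with distribution $P_{Q_j}$, and a service time $B_{Q_j}$. The pairs $(Q_j,B_{Q_j})$, $0\le j<N$, are independent of each other and of $K$. The first two moments of $B_{Q_j}$ are $\bar b_j$ and $\bar b_j^{(2)}$, and $b_j(q):=E[B_{Q_j}\mid Q_j=q]$. We call $K$ together with these pairs the {\it route} of the user. The routes are i.i.d.\ and independent of the arrival times, so we may draw each one in full when its user arrives.

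The server stops wherever it finds users. It serves them one at a time and never interrupts a service. Two rules settle the ties, which matter only at atoms:
\begin{itemize}
\item[(R1)] an external user who arrives at the point where the server stands is served at the next visit to that point;
\item[(R2)] a user rerouted to the point where he has just been served is served again during the same visit.
\end{itemize}
The order of the services within a visit plays no role. In particular it may be that of \cite{KC}: highest stage first, and first in first out within a stage.

The state $Z_t$ consists of the position $X_t$ and the activity of the server, and of the ordered list of the finitely many users present. For each user it records the unfinished part of his route and whether he is deferred to the next visit. As in \cite{KC}, the system is assumed to be {\it stationary}: the process $(Z_t)$ is stationary, and the arrivals after time $t$, with their routes, are independent of the history up to $t$. We do not use ergodicity.

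\medskip
\noindent\underline{\bf Notations:}
Let $B_j:=B_{Q_j}\ind{j<K}$ be the work actually requested at stage $j$, and let $S_j:=\sum_{k\ge j}B_k$ and $S:=S_0$. For a Borel set $A\subset[0,L)$, define the loads
\[
\rho_j(A):=\lambda\int_A b_j(q)P_{Q_j}(dq),\qquad
\rho(A):=\sum_{j=0}^{N-1}\hat\epsilon_j\rho_j(A).
\]
The total load is $\rho:=\rho([0,L))=\lambda E[S]$. Put $\hat\rho(q):=\rho([0,q))$ and $\check\epsilon_j^k:=\prod_{i=j}^k\epsilon_i$. The forward distance from $q$ to $q'$ is
\[
\ell(q,q'):=q'-q+L\ind{q>q'}\in[0,L).
\]
Suppose that a user arrives when the server is at $X$. By (R1) and (R2), the distance $D_j$ walked by the server between his arrival and his stage $j$ is given by
\begin{equation}
\label{eq:D}
D_0=L-\ell(Q_0,X),\qquad D_{j+1}=D_j+\ell(Q_j,Q_{j+1}),
\end{equation}
whatever the other users do. Expectations without a time index refer to a stationary state $Z$, with server position $X$, and a route $M$ {\it independent} of $Z$.

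\subsection{Main Result}
\label{sec:main}
The {\it virtual workload} $V$ is the total service time still owed to the waiting users. It includes their later stages and excludes the user in service (see \cite[Sections 5.1 and 2.2]{KC}). We write $V_{rrt}:=E[V]$.

\begin{thm}
\label{thm:main}
Consider a stationary system with rules (R1) and (R2) and arbitrary position distributions $P_{Q_j}$. Suppose that $\rho<1$ and that $\bar b_j^{(2)}<\infty$ for all $j$. Then $X$ has distribution $(1-\rho)\,dx/L+\rho(dx)$, and
\begin{equation}
\label{eq:short}
V_{rrt}=\frac{\rho\lambda E[S^2]}{2(1-\rho)}+\frac{\lambda\alpha^{-1}}{1-\rho}\,E\Big[\sum_j B_jD_j\Big].
\end{equation}
Explicitly,
{\small
\begin{align}
V_{rrt}={}&\frac{\rho\lambda}{2(1-\rho)}\sum_{k=0}^{N-1}\hat\epsilon_k\bar b_k^{(2)}
+\frac{\rho\lambda}{1-\rho}\sum_{l=0}^{N-1}\sum_{k=l+1}^{N-1}\hat\epsilon_k\bar b_k\bar b_l
+\frac{\rho L\alpha^{-1}}{2}\nonumber\\
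&+\frac{\lambda\alpha^{-1}}{1-\rho}\iint\Big(b_0(q)+\sum_{j=1}^{N-1}\hat\epsilon_j\bar b_j\Big)
\big(\hat\rho(y)-\hat\rho(q)+\ind{y<q}\rho\big)P_{Q_0}(dq)\,dy\nonumber\\
&+\sum_{j=0}^{N-2}\frac{\hat\epsilon_{j+1}\lambda\alpha^{-1}}{1-\rho}
\iint\Big(b_{j+1}(q')+\sum_{k=j+2}^{N-1}\check\epsilon_{j+2}^k\bar b_k\Big)\nonumber\\
&\hspace{35mm}\times\big(q'-q+L\ind{q>q'}\big)P_{Q_{j+1}}(dq')P_{Q_j}(dq),
\label{eq:long}
\end{align}}%
where all the integrals are over $[0,L)$.
\end{thm}
\Proof See Section~\ref{sec:proof}. \EndProof

\medskip
Theorem 1 of \cite{KC} asserts the formula when all the $\bar b_j^{(2)}$ lie below an unspecified threshold. Here the threshold $(\lambda N)^{-2}$ works, because it gives $\bar b_j<1/(\lambda N)$ and hence $\rho<1$. The two amendments are as follows.

{\it The index.} The second term of the formula is printed in \cite{KC} with $\hat\epsilon_l$ where (\ref{eq:long}) has $\hat\epsilon_k$. All the other terms are identical. The printed version cannot hold in general: if $N=2$, $\epsilon_1=0$ and $\bar b_0>0$, nobody is rerouted, yet it depends on $\bar b_1$. The two versions agree when all the $\epsilon_j$ equal $1$, as in the applications of \cite{KC}.

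{\it The ties.} Rules (R1) and (R2) are not spelled out in the model of \cite{KC}. They are the rules expressed by its formula, through the half open interval in $\hat\rho$ and the strict inequality in $\ind{q>q'}$. Proposition~\ref{prop:ties} covers the other usual rules, including the one used for the discretized systems of \cite{KC}.

\subsection{Special Cases}
1) No rerouting and no atoms: Since $\ell(q,x)+\ell(x,q)=L$ for $x\ne q$, symmetry gives $\iint(L-\ell(q,x))\rho(dq)\rho(dx)=\rho^2L/2$. Hence $E[B_0D_0]=\bar b_0L/2$, and we recover the result of \cite{KS,KA}:
\[
V_{rrt}=\frac{\rho\,(\lambda\bar b_0^{(2)}+L\alpha^{-1})}{2(1-\rho)}.
\]

2) Globally gated service: Following \cite{KC}, take $N=2$, $\epsilon_1=1$, $Q_0=0$ and $B_0=0$. Then $D_1=L-X+Q_1$ and $E[X]=(1-\rho)L/2+\lambda E[Q_1B_1]$, so (\ref{eq:short}) gives the formula of \cite{KA}:
\[
V_{rrt}=\frac{\rho\lambda\bar b_1^{(2)}}{2(1-\rho)}+\frac{\rho L\alpha^{-1}}{2}\,\frac{1+\rho}{1-\rho}+\lambda\alpha^{-1}E[Q_1B_1].
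\]

\section{Application: Other service rules and routes}
\label{sec:app}
Fix a set of stages $I\subset\{0,\dots,N-1\}$ and a number $c\in\{0,1\}$, and modify the rules as follows. An external user who arrives at the position of the server, during a service whose stage lies in $I$, is served in the same visit. If $c=1$, a user rerouted to the point where he has just been served waits for the next visit. In all other cases (R1) and (R2) apply. This family contains:
\begin{itemize}
\item exhaustive service: $c=0$ and $I=\{0,\dots,N-1\}$;
\item a single gate for all stages: $c=1$ and $I=\emptyset$;
\item one gate per stage, each closing when the turn of that stage comes, highest stage first, as in \cite[Section 5.1]{KC}: $c=1$ and $I=\{1,\dots,N-1\}$.
\end{itemize}

\begin{prop}
\label{prop:ties}
Consider a stationary system with these rules, with $\rho<1$ and all $\bar b_j^{(2)}$ finite. Then $V_{rrt}$ equals the right side of (\ref{eq:long}) plus
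\[
\frac{\lambda L\alpha^{-1}}{1-\rho}\Big(c\sum_{j=1}^{N-1}E\big[S_j\ind{Q_j=Q_{j-1}}\big]-\sum_{k\in I}\hat\epsilon_kE\big[S\,\rho_k(\{Q_0\})\big]\Big).
\]
\end{prop}
\Proof See Appendix A. \EndProof

\medskip
In particular, (\ref{eq:long}) holds unchanged for both gated rules if no two of the $P_{Q_j}$ share an atom. The method also handles an unbounded number of reroutings, a case left aside in \cite{KC}.

\begin{prop}
\label{prop:routes}
Consider a stationary system with rules (R1) and (R2). Let the i.i.d.\ routes $(Q_j,B_j)_{0\le j<K}$ have any distribution such that $K$, $E[S^2]$ and $E[KS]$ are finite and $\rho=\lambda E[S]<1$. Then (\ref{eq:short}) holds, and $X$ is distributed as in Theorem~\ref{thm:main} with $\rho(A):=\lambda E[\sum_{j<K}B_j\ind{Q_j\in A}]$.
\end{prop}
\Proof See Appendix A. \EndProof

\section{Proof of Theorem 1}
\label{sec:proof}
The proof has three steps, followed by the expansion of (\ref{eq:short}) into (\ref{eq:long}).

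\noindent\underline{Step 1) Rate conservation:} A stationary quantity loses between arrivals, on average, what it gains at arrivals.

\noindent\underline{Step 2) Position of the server:} Step 1, applied to the work located in a set, gives the distribution of $X$.

\noindent\underline{Step 3) The potential:} Step 1, applied to $\Phi$, gives the mean total work, from which we subtract that of the user in service.

\subsection{Rate conservation}
Let $T_i$ be the external arrival times, $M_i$ the routes, and $Z_{T_i-}$ the state found by user $i$. Poisson arrivals see time averages: for every measurable $h\ge0$,
\begin{equation}
\label{eq:pasta}
E\Big[\sum_{0<T_i\le1}h(Z_{T_i-},M_i)\Big]=\lambda E[h(Z,M)].
\end{equation}
This is the compensation formula for a marked Poisson process \cite[Chapter VIII]{B}, combined with stationarity.

\begin{lemma}
\label{lem:rate}
Let $F=F(Z)$, $G=G(Z)$ and $J=J(Z,M)$ be finite and nonnegative. Suppose that between external arrivals $F(Z_t)$ is absolutely continuous with derivative $-G(Z_t)$, and that at time $T_i$ it increases by $J(Z_{T_i-},M_i)$. Then
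\begin{itemize}
\item[(i)] $E[G]=\lambda E[J]$, where both sides may be infinite;
\item[(ii)] $E[G\ind{F<n}]\le\lambda E[J\ind{F<n}]$ for every $n>0$.
\end{itemize}
\end{lemma}
\Proof The function $F_n:=\min(F,n)$ decreases at rate $G_n:=G\ind{F<n}$ and jumps by $J_n:=\min(J,(n-F)^+)$. Thus
\[
F_n(Z_1)-F_n(Z_0)=\sum_{0<T_i\le1}J_n(Z_{T_i-},M_i)-\int_0^1G_n(Z_t)\,dt .
\]
The left side has mean zero, since $F_n$ is bounded and $(Z_t)$ is stationary. By (\ref{eq:pasta}) the sum has the finite mean $\lambda E[J_n]$. So $E[G_n]=\lambda E[J_n]$. Monotone convergence as $n\to\infty$ gives (i), and $J_n\le J\ind{F<n}$ gives (ii). \EndProof

\subsection{Position of the server}
\begin{lemma}
\label{lem:position}
For every Borel set $A$, of length $|A|$, and every stage $j$,
\begin{align*}
P(\text{the server is serving a stage }j,\ X\in A)&=\hat\epsilon_j\rho_j(A),\\
P(\text{the server is walking},\ X\in A)&=(1-\rho)|A|/L.
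\end{align*}
Hence $X$ has distribution $(1-\rho)\,dx/L+\rho(dx)$.
\end{lemma}
\Proof Let $F$ be the unfinished work of stage $j$, summed over all the users present whose route has $Q_j\in A$. It decreases at rate $1$ while the server is serving a stage $j$ in $A$, and is otherwise constant between arrivals. An arrival increases it by $B_j\ind{Q_j\in A}$. Lemma~\ref{lem:rate}(i) gives the first equality. Summing over $j$ with $A=[0,L)$ shows that the server is walking with probability $1-\rho$.

The path walked during $[0,t]$ consists of complete laps and at most one incomplete lap. So the time spent walking in $A$ differs from $|A|/L$ times the total walking time by at most $L/\alpha$. Take expectations, divide by $t$ and let $t\to\infty$ to get the second equality. \EndProof

\subsection{The potential}
Let $s$ range over the unfinished services, current or future, of the users present. Let $u_s$ be the work left in $s$, and let $d_s$ be the distance which the server has still to walk before performing it. When the user arrives, $d_s$ is given by (\ref{eq:D}), and afterwards it decreases by the distance walked. Both are determined by the state. Define
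\[
U:=\sum_su_s,\qquad \Phi:=\frac{U^2}{2}+\alpha^{-1}\sum_su_sd_s .
\]
Between arrivals, $\Phi$ decreases at rate $U$. Indeed:
\begin{itemize}
\item While the server walks, the $u_s$ are constant and every $d_s$ decreases at rate $\alpha$.
\item While it serves, $U$ decreases at rate $1$. The sum $\sum_su_sd_s$ is constant, because the only $u_s$ which changes has $d_s=0$.
\item The end of a service removes a term with $u_s=0$ and causes no jump, since the later stages of the user are already counted.
\end{itemize}
An arrival increases $\Phi$ by
\[
US+H,\qquad\text{where}\quad H:=\frac{S^2}{2}+\alpha^{-1}\sum_jB_jD_j .
\]
Here $E[H]<\infty$, because $E[S^2]<\infty$ and $D_j\le NL$. Since $S$ is independent of the state and $\lambda E[S]=\rho$, Lemma~\ref{lem:rate}(ii) gives
\[
E[U\ind{\Phi<n}]\le\rho\,E[U\ind{\Phi<n}]+\lambda E[H].
\]
The left side is finite, as $U\le\sqrt{2\Phi}$. It is therefore at most $\lambda E[H]/(1-\rho)$ for every $n$, and so $E[U]<\infty$. Now Lemma~\ref{lem:rate}(i) reads $E[U]=\rho E[U]+\lambda E[H]$, that is,
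\begin{equation}
\label{eq:U}
E[U]=\frac{\lambda E[S^2]}{2(1-\rho)}+\frac{\lambda\alpha^{-1}}{1-\rho}\,E\Big[\sum_jB_jD_j\Big].
\end{equation}

It remains to remove $U-V$, which is the work owed to the user in service, or zero if there is none. Let $F$ be the sum of $r^2/2$ over the users present, where $r$ is the total work still owed to the user. It decreases at rate $U-V$ and jumps by $S^2/2$. By Lemma~\ref{lem:rate}(i), $E[U-V]=\lambda E[S^2]/2$. Subtracting this from (\ref{eq:U}) proves (\ref{eq:short}).

\subsection{Final Step}
For $l<k$, the product $B_lB_k$ vanishes unless $K>k$. Hence
\[
E[S^2]=\sum_k\hat\epsilon_k\bar b_k^{(2)}+2\sum_{l<k}\hat\epsilon_k\bar b_k\bar b_l ,
\]
which gives the first two terms of (\ref{eq:long}). Next, by (\ref{eq:D}),
\begin{equation}
\label{eq:legs}
\sum_jB_jD_j=SD_0+\sum_{j=0}^{N-2}S_{j+1}(D_{j+1}-D_j).
\end{equation}

\noindent\underline{\bf The walk to the first service:}
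For fixed $q$, consider the pairs $(x,y)$ with $\ell(q,x)<\ell(q,y)$. Given $x$, the admissible $y$ form a set of length $L-\ell(q,x)$. Given $y$, the admissible $x$ form the arc from $q$ included to $y$ excluded, whose load is $\hat\rho(y)-\hat\rho(q)+\ind{y<q}\rho$. By Lemma~\ref{lem:position} and Fubini's theorem,
\[
E[L-\ell(q,X)]=\frac{(1-\rho)L}{2}+\int_0^L\big(\hat\rho(y)-\hat\rho(q)+\ind{y<q}\rho\big)\,dy .
\]
Since $X$ is independent of the route, $E[SD_0]$ is obtained by multiplying this by $E[S\mid Q_0=q]=b_0(q)+\sum_{j\ge1}\hat\epsilon_j\bar b_j$ and integrating with respect to $P_{Q_0}$. With $\lambda E[S]=\rho$, this gives the third and fourth terms of (\ref{eq:long}).

\medskip
\noindent\underline{\bf The walks between services:}
We have $D_{j+1}-D_j=\ell(Q_j,Q_{j+1})$, the positions $Q_j$ and $Q_{j+1}$ are independent, and
\[
E[S_{j+1}\mid Q_j=q,\ Q_{j+1}=q']=\hat\epsilon_{j+1}\Big(b_{j+1}(q')+\sum_{k=j+2}^{N-1}\check\epsilon_{j+2}^k\bar b_k\Big).
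\]
So the sum on the right of (\ref{eq:legs}) gives the last term of (\ref{eq:long}), and Theorem~\ref{thm:main} is proved. \EndProof

\section{Conclusion}
For a stationary mixed polling system with Poisson arrivals, load below one and finite second moments, the expected workload follows from the balance of a single potential. It is the sum of an M/G/1 term and of a term which weights each service by the distance walked before it. Atoms, reroutings and tie rules enter only through the total work of a user and these distances, so they need no separate analysis. As in \cite{KC}, the existence of the stationary regime is an assumption.

\section*{Appendix A}
\noindent{\bf Proof of Proposition~\ref{prop:ties}:}
The new rules change (\ref{eq:D}) in two ways. First, $D_0$ is lowered by $L$ if the arriving user finds the server at $Q_0$, serving a stage in $I$. Second, $D_j-D_{j-1}$ is raised by $cL$ if $Q_j=Q_{j-1}$. The $D_j$ are still functions of the route and of the state found on arrival, and they still lie in $[0,NL]$. Steps 1 to 3 use nothing else about the rules, so Lemma~\ref{lem:position} and (\ref{eq:short}) hold with the new $D_j$. By Lemma~\ref{lem:position}, given the route, the first change has probability $\sum_{k\in I}\hat\epsilon_k\rho_k(\{Q_0\})$. Inserting both changes in (\ref{eq:legs}) gives the result. \EndProof

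\medskip
\noindent{\bf Proof of Proposition~\ref{prop:routes}:}
Put $B_j=0$ for $j\ge K$, and read $\lambda E[B_j\ind{Q_j\in A}]$ for $\hat\epsilon_j\rho_j(A)$ in Lemma~\ref{lem:position}. Steps 1 to 3 then use no independence within a route. The functions to which Lemma~\ref{lem:rate} is applied are finite because $K$ is finite. The bound $N$ served only to show that $E[H]<\infty$, which now follows from $\sum_jB_jD_j\le LKS$. \EndProof

\begin{thebibliography}{99}

\bibitem{BN} D. Bertsimas and J. Ni\~no-Mora, Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part I, the single-station case, {\it Mathematics of Operations Research} 24 (1999), 306--330.

\bibitem{BG} O. J. Boxma and W. P. Groenendijk, Pseudo-conservation laws in cyclic-service systems, {\it Journal of Applied Probability} 24 (1987), 949--964.

\bibitem{B} P. Br\'emaud, {\it Point Processes and Queues: Martingale Dynamics}, Springer, 1981.

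\bibitem{EABR} T. Engels, I. Adan, O. Boxma and J. Resing, Polling on a circle with non-uniform batch arrivals, arXiv:2503.04448, 2025.

\bibitem{FC} S. W. Fuhrmann and R. B. Cooper, Application of decomposition principle in M/G/1 vacation model to two continuum cyclic queueing models, {\it AT\&T Technical Journal} 64 (1985), 1091--1099.

\bibitem{GZ} P. W. Glynn and A. Zeevi, Bounding stationary expectations of Markov processes, in {\it Markov Processes and Related Topics}, IMS Collections 4 (2008), 195--214.

\bibitem{K} V. Kavitha, Continuous polling with rerouting and applications to ferry assisted wireless LANs, {\it Proceedings of ValueTools}, 2011.

\bibitem{KA} V. Kavitha and E. Altman, Continuous polling models and application to ferry assisted WLAN, {\it Annals of Operations Research} 198 (2012), 185--218.

\bibitem{KC} V. Kavitha and R. Combes, Mixed polling with rerouting and applications, arXiv:1309.1365, 2013. All references to its text are to the arXiv version.

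\bibitem{KS} D. P. Kroese and V. Schmidt, A continuous polling system with general service times, {\it Annals of Applied Probability} 2 (1992), 906--927.

\bibitem{M} M. Miyazawa, Rate conservation laws: a survey, {\it Queueing Systems} 15 (1994), 1--58.

\bibitem{SLF} M. Sidi, H. Levy and S. W. Fuhrmann, A queueing network with a single cyclically roving server, {\it Queueing Systems} 11 (1992), 121--144.

\end{thebibliography}
\end{document}
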